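\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\carv}{\mathsf{carv}}
\newcommand{\wid}{\mathsf{w}}
\newcommand{\br}{\mathsf{br}}
\newcommand{\good}{\mathbf{1}_{\mathrm{good}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\title{Gibbs Sampling with Crossover Mixes Rapidly\\
Exactly When the Percolated Width Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
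Bounded hierarchy width and logarithmic cutwidth each guarantee that Gibbs
sampling mixes rapidly for all bounded weights, but neither is necessary. We
give a necessary and sufficient condition for a population version of the
sampler, in which replicas also exchange random clusters of variables. The
condition is that, after any constant fraction of the factors is deleted at
random, the remaining graph has carving width $O(\log n)$. When it holds, the
sampler converges in polynomial time from every start, without being given a
decomposition, even though the treewidth may be nearly linear. When it fails
and the factors have bounded arity, a ferromagnet on the same graph needs
superpolynomial time, whatever the size of the population. The same parameter
determines the worst-case mixing time of ordinary Gibbs sampling up to a
logarithmic factor in the exponent.
\end{abstract}

\section{Introduction}

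We consider the problem of sampling from a discrete factor graph. The structure
of such a model is usually fixed by its designer, while the weights are learned
later. It is therefore natural to ask which structures allow fast sampling for
every choice of bounded weights. For exact inference, the corresponding question
is essentially answered by treewidth~\cite{csh}.

For Gibbs sampling, treewidth is the wrong parameter. De Sa, Zhang, Olukotun and
R\'e~\cite{desa} pointed out that the sampler can be exponentially slow on a
tree, and introduced the more restrictive \emph{hierarchy width}, which
guarantees polynomial mixing. Cutwidth gives another such
guarantee~\cite{bkmp}. These conditions are only sufficient, and they are far
from necessary. For example, a graph whose edges have been replaced by long
paths is easy to sample, although all of these widths may be huge.

Two observations lead to an exact answer. First, a factor of bounded weight
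behaves like a factor that is absent with constant probability. So the width
should be measured after factors have been deleted at random. Second, a single
Gibbs chain that works through a recursive decomposition pays for the cuts at
all levels of the recursion at once. A population of chains need not do so,
provided that its members can exchange pieces. We add one classical move of this
kind, which we call \emph{crossover}, and we determine when the resulting
sampler is fast.

Our contributions are as follows.
\begin{itemize}
\item We define the \emph{percolated width} $w$ of a factor graph. For bounded
weights, we show that Gibbs sampling with crossover converges in time
$\mathrm{poly}(n)\,e^{O(w)}$ from any start (Theorem~\ref{thmUpper}). This gives
polynomial-time sampling and approximate counting whenever $w=O(\log n)$.
\item On every structure of bounded arity, we prove a lower bound of
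$e^{\Omega(w)}/n^2$ for the ferromagnet, with or without crossover
(Theorem~\ref{thmLower}).
\item We deduce an exact description of the classes of structures on which the
sampler is polynomial for all bounded weights (Theorem~\ref{thmDichotomy}). For
ordinary Gibbs sampling the same condition is necessary for polynomial mixing
and sufficient for mixing in time $n^{O(\log n)}$. We do not close this last gap.
\end{itemize}

\subsection{Related Work}

Berger, Kenyon, Mossel and Peres~\cite{bkmp} bound the relaxation time by an
exponential in the cutwidth, and prove a matching low-temperature lower bound on
regular trees. Montanari and Saberi~\cite{ms} relate convergence on a fixed graph
to a variant of cutwidth as the temperature tends to zero. Our lower bound holds
on every graph, at a temperature that does not depend on the graph. Comparison
with percolation is a standard way to prove uniqueness of Gibbs
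measures~\cite{vdbm}, and H\"aggstr\"om~\cite{hag} showed that, on infinite
graphs of bounded degree, it decides whether any phase transition occurs. Our
condition allows percolation to be supercritical and correlations to be
long-ranged. Dyer, Greenhill and M\"uller~\cite{dgm} and Galanis and
\v{S}tefankovi\v{c}~\cite{gs} build canonical paths that sweep the disagreements
between two samples, using their small pathwidth or cutwidth. Our upper bound for
ordinary Gibbs sampling is in that tradition.

Exchanging clusters between replicas is an established heuristic in statistical
physics~\cite{sw,rmc,houdayer}. The move we use is an Edwards--Sokal~\cite{es}
version of it, and we claim no novelty for the move. Its infinite-population
limit is a quadratic dynamical system~\cite{rsw}. Caputo and Sinclair~\cite{cs}
prove rapid convergence of related systems under a high-temperature condition,
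which we do not need. Our proofs borrow the locally stationary distributions of
Liu et al.~\cite{lmrrw}, the conditioning argument of correlation
rounding~\cite{rt}, the tangles of Robertson and Seymour~\cite{rs}, and a
sprinkling inequality of the kind introduced in~\cite{accfr}.

\section{Main Result}

We begin with an example that shows what a single chain cannot do. We then define
the sampler and the width, and state the two bounds.

A factor graph has a set $V$ of $n\ge2$ variables, each with at most $s$ values,
and $m$ real-valued factors. A \emph{world} $I$ assigns a value to every
variable, and has probability $\pi(I)\propto\exp(\sum_\phi\phi(I))$. We shift
each factor so that its minimum is $0$. Its maximum $M_\phi$ is its
\emph{weight}, and $M$ denotes an upper bound on the weights. Put
\[
  \Lambda=n\log s+mM,\qquad\text{so that}\qquad \min_I\pi(I)\ge e^{-\Lambda}.
\]
The \emph{arity} of a factor is the number of variables it is attached to. Let
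$E$ be the set of factors of arity at least two. The \emph{structure} of the
model is the hypergraph $H=(V,E)$, in which parallel hyperedges are allowed. For
$F\subseteq E$, the \emph{components of $F$} are the connected components of
$(V,F)$. A \emph{Gibbs update} resamples one uniformly chosen variable from its
conditional law under $\pi$.

The \emph{ferromagnet} of weight $M$ on $H$ has variables with values $\pm1$ and
no unary factors. Each $\phi\in E$ equals $M$ if its variables all agree, and $0$
otherwise. For graphs this is the Ising model.

\subsection{Tree Example}

The \emph{thick tree} is the complete ternary tree on $n$ vertices, with every
edge replaced by $\lceil\log n\rceil$ parallel factors. It can be split
recursively by cuts of size $O(\log n)$, but Gibbs sampling does not benefit.

\begin{statement}\label{stmtTree}
On the thick tree, ordinary Gibbs sampling for the ferromagnet of weight $4$ has
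mixing time $n^{\Omega(\log n)}$.
\end{statement}

The reason is that, to reverse the sign of the whole tree, the chain must at some
moment hold a disagreement on every level. With many replicas, different subtrees
could be reversed in different replicas and then assembled.

\subsection{Crossover}

A \emph{crossover} of two worlds $I$ and $J$ has two stages.
\begin{enumerate}
\item Form a set $D\subseteq E$ by including each $\phi$ independently with
probability $\exp(-\phi(I)-\phi(J))$.
\item For each component of $E\setminus D$, independently with probability
$\frac12$, exchange the values of $I$ and $J$ on that component.
\end{enumerate}
This takes linear time and preserves $\pi\otimes\pi$ (see
Appendix~\ref{appUpper}).

\begin{definition}[Gibbs Sampling with Crossover]
The state is a population of $N$ worlds, called \emph{replicas}. In one step,
with probability $\frac14$ we apply a Gibbs update to a uniformly chosen replica.
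With probability $\frac14$ we apply a crossover to a uniformly chosen pair of
distinct replicas, if $N\ge2$. Otherwise we do nothing. Let $\mu_t$ be the law of
a uniformly chosen replica after $t$ steps.
\end{definition}

\begin{definition}[Mixing Time]
The mixing time $\tmix(N)$ is the least $t$ such that $\tv{\mu_u-\pi}\le\frac14$
for all $u\ge t$ and all initial populations. The sampler \emph{mixes rapidly} on
a family of models if $N$ can be chosen so that $N+\tmix(N)\le n^{O(1)}$.
\end{definition}

This definition concerns the sample that is returned, and not the joint law of
the population. For $N=1$ it is the usual mixing time of a lazy Gibbs sampler.

\subsection{Percolated Width}

A factor \emph{crosses} $S\subseteq V$ if it has variables both inside and
outside $S$. Let $\kappa_F(S)$ be the number of factors of $F\subseteq E$ that
cross $S$. A \emph{carving} is a rooted binary tree whose leaves are the
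variables; we identify each node with the set of leaves below it. The
\emph{carving width}~\cite{st} $\carv(F)$ is the minimum over carvings of the
largest value of $\kappa_F$ at a node. For bounded degree and arity, it is within
a constant factor of treewidth~\cite{bienstock}.

\begin{definition}[Percolated Width]
Let $E_p$ be the random subset of $E$ that keeps each $\phi$ independently with
probability $p_\phi$. The \emph{percolated width} $\wid_p(H)$ is the least
integer $k$ such that $\Pb(\carv(E_p)\le k)\ge\frac12$. A number $p$ stands for
the constant vector.
\end{definition}

The percolated width is nondecreasing in $p$. For the thick tree it is at most
$4\lceil\log n\rceil$. The next two statements compare it with earlier widths.

\begin{statement}\label{stmtHW}
If the factor graph has hierarchy width $h$, then $\wid_p(H)\le h$. Moreover
$\wid_p(H)=O(ph+\log n)$.
\end{statement}

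\begin{statement}\label{stmtSub}
Let $H$ be obtained from a graph of maximum degree $3$ by replacing each edge
with a path of length $L$. If $p^L\le\frac1{100}$, then $\wid_p(H)=O(\log n)$.
\end{statement}

If we start from expanders and let $L\to\infty$ arbitrarily slowly, the treewidth
is $\Omega(n/L)$, while $\wid_p=O(\log n)$ for every fixed $p<1$.

\begin{theorem}[Upper Bound]\label{thmUpper}
For any factor graph, let $p_\phi=1-e^{-4M_\phi}$, $w=\wid_p(H)$ and $b=4e^{3M}$.
For every $N\ge2$, every initial population and every $t\ge1$,
\[
  \tv{\mu_t-\pi}\le 110\,n\,b^{w}\left(\frac{\Lambda}{N}\right)^{1/3}
  +\frac{N^2}{\sqrt t}.
\]
In particular, the sampler mixes rapidly if $\Lambda\le n^{O(1)}$ and
$(1+M)w=O(\log n)$.
\end{theorem}

There is no assumption on degrees or arities. By Statement~\ref{stmtHW}, the
condition $hM=O(\log n)$ of~\cite{desa} implies $(1+M)w=O(\log n)$: use the first
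bound when $M\ge1$ and the second when $M<1$. So hierarchical templates with
logical or ratio semantics are covered.

The proof has two parts. For functions $g$ of one world and $F$ of two, define
\[
  \cG(g)=\tfrac12\E\big(g(I)-g(I')\big)^2,\qquad
  \cC(F)=\tfrac12\E\big(F(I,J)-F(I',J')\big)^2,
\]
where $I\to I'$ is a Gibbs update started from $\pi$, and $(I,J)\to(I',J')$ is a
crossover started from $\pi\otimes\pi$. We write a distribution on worlds as
$g^2\pi$ with $g\ge0$, and measure how far it is from being stationary by
\[
  \mathcal D(g)=\cG(g)+\cC(g\otimes g),\qquad (g\otimes g)(I,J)=g(I)g(J).
\]
The first part holds for every model. It says that the output is close to a
mixture of nearly stationary distributions.

\begin{lemma}[Local Stationarity]\label{lemLocal}
For $N\ge2$, $t\ge1$ and any initial population, there is a random distribution
$g^2\pi$ with $\tv{\mu_t-\E[g^2\pi]}\le N^2/\sqrt t$ and
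$\E\,\mathcal D(g)\le12\Lambda/N$.
\end{lemma}

The second part says that, when $w$ is small, every nearly stationary
distribution is close to $\pi$.

\begin{lemma}[Rigidity]\label{lemRigid}
Every distribution $g^2\pi$ satisfies
$\tv{g^2\pi-\pi}\le48\,n\,b^w\,\mathcal D(g)^{1/3}$.
\end{lemma}

To prove it, we copy a sample from $\pi$ into a sample from $g^2\pi$, one node of
a carving at a time. Two crossovers with a third world show that the change in
$\log g$ at a node is nearly the sum of the changes at its children. Errors
therefore add up over the carving, and the factor $b^{O(w)}$ is paid once instead
of once per level.

The converse holds on every structure.

\begin{theorem}[Lower Bound]\label{thmLower}
Let $H$ have arity at most $r$, let $0<p<1$, and let
$M\ge2\log\frac{2^{r+2}}{1-p}$. For the ferromagnet of weight $M$ on $H$ and
every $N\ge1$,
\[
  \tmix(N)\ge\frac{\exp\big(M\,\wid_p(H)/8\big)}{200\,n^2}.
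\]
The same bound holds for ordinary Gibbs sampling.
\end{theorem}

Large carving width provides a highly connected region, called a tangle. The
difficulty is that the tangle depends on the random set $E_p$, while a bottleneck
must be a fixed set of worlds. We fix a tangle of one sample, and show that a
typical world gives it an unambiguous sign. Both moves almost never change this
sign.

\section{Classes of Factor Graphs}

The two theorems use different values of $p$ for a given $M$. The difference
disappears when we ask for fast sampling at all bounded weights. In this section,
$\mathcal H$ is a class of structures with bounded arity and $n^{O(1)}$
hyperedges. A \emph{model on $\mathcal H$} has its structure in $\mathcal H$ and
at most one unary factor per variable.

\begin{theorem}[Dichotomy]\label{thmDichotomy}
The following are equivalent.
\begin{enumerate}
\item For every fixed $p<1$, we have $\wid_p(H)=O(\log n)$ on $\mathcal H$.
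\item For all fixed $s$ and $M$, Gibbs sampling with crossover mixes rapidly on
the models on $\mathcal H$ with at most $s$ values per variable and weights at
most $M$.
\item For every fixed $M$, it mixes rapidly on the ferromagnets of weight $M$ on
$\mathcal H$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $1\Rightarrow2$, apply Theorem~\ref{thmUpper} with
$N=\lceil(880nb^w)^3\Lambda\rceil$ and $t\ge64N^4$. The implication
$2\Rightarrow3$ is immediate. For $3\Rightarrow1$, given $p$, choose $M$ as in
Theorem~\ref{thmLower} and take logarithms.
\end{proof}

Under these conditions, Theorem~\ref{thmUpper} reaches any accuracy $\varepsilon$
in time polynomial in $n$ and $1/\varepsilon$. This gives a fully polynomial
randomized approximation scheme for the partition function. Indeed, removing
factors does not increase the width. If we add the factors one at a time, each
ratio of consecutive partition functions is the mean of $e^{\phi}\in[1,e^M]$
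under a model that we can sample.

Without crossover, the upper bound loses a factor $\log n$ in the exponent. By
Statement~\ref{stmtTree}, this loss cannot be avoided.

\begin{statement}\label{stmtPlain}
In the notation of Theorem~\ref{thmUpper}, ordinary Gibbs sampling has mixing
time at most $2n^2\,b^{\,w(2+\log_2n)}(\Lambda+\log4)$.
\end{statement}

With Theorem~\ref{thmLower}, this shows that ordinary Gibbs sampling mixes in
quasi-polynomial time for all bounded weights on $\mathcal H$ if and only if
$\wid_p$ is polylogarithmic for every $p<1$. The ferromagnet is also a universal
test case. If ordinary Gibbs sampling mixes rapidly on it at every fixed
temperature, then condition~1 holds, and every model on $\mathcal H$ with bounded
weights can be sampled in polynomial time.

\section{Conclusion}

For structures of bounded arity, logarithmic percolated width is necessary and
sufficient for Gibbs sampling with crossover to mix rapidly at all bounded
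weights. The polynomials in Theorem~\ref{thmUpper} are large, and we have not
tried to optimize them. Theorem~\ref{thmLower} concerns these samplers and is not
a statement of computational hardness. Two questions remain: what replaces the
converse when the arity is unbounded, and whether the cutwidth of $E_p$ gives the
exact polynomial threshold for ordinary Gibbs sampling.

\appendix

\section{Proof of Theorem~\ref{thmUpper}}\label{appUpper}

We first state three lemmas about an experiment with three worlds. We then prove
Lemmas~\ref{lemLocal} and~\ref{lemRigid}, which give the theorem, and finally we
prove the three lemmas.

\subsection{Statement of Lemmas}

Constant factors always lie in $D$ and play no role, so we assume $M_\phi>0$. Let
$\lambda=\bigotimes_v\lambda_v$ be the product distribution defined by the unary
factors. In a crossover started from $\pi\otimes\pi$, the law of $(I,J,D)$ is
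proportional to
\[
  \lambda(I)\lambda(J)\prod_{\phi\in E\setminus D}\big(e^{\phi(I)+\phi(J)}-1\big).
\]
This is unchanged when $I$ and $J$ are exchanged on a component of $E\setminus D$.
Let $\mathcal O$ record $D$ and the orbit of $(I,J)$ under these exchanges. Then
the second stage resamples $(I,J)$ given $\mathcal O$. Hence crossover preserves
$\pi\otimes\pi$, and
\begin{equation}\label{eqForms}
  \cC(F)=\E\Var(F\mid\mathcal O),\qquad
  \cG(g)=\frac1n\sum_v\E\Var(g\mid I_{-v}),
\end{equation}
where $I_{-v}$ denotes the values of the variables other than $v$.

Now draw $I,J,K$ independently from $\pi$. Form $R\subseteq E$ by including each
$\phi$ independently with probability $\exp(-M_\phi-\phi(I)-\phi(J)-\phi(K))$.
Let $\rho$ be the law of $(I,J,K,R)$. Call the factors of $E\setminus R$
\emph{live}, and call $R$ \emph{good} if $\carv(E\setminus R)\le w$. Given the
worlds, each $\phi$ is live with probability at most $p_\phi$, so
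\begin{equation}\label{eqGood}
  \rho(R\text{ is good}\mid I,J,K)\ge\tfrac12 .
\end{equation}
For each good $R$, fix a carving of $E\setminus R$ of width at most $w$, and
number its $n-1$ internal nodes. Write $I^S$ and $K^S$ for the worlds obtained
from $I$ and $K$ by copying in the values of $J$ on $S$. Write $\sigma_S(X,Y)$
for the pair obtained by exchanging $X$ and $Y$ on $S$.

\begin{lemma}[Permutation]\label{lemPerm}
Fix $R$ and a partition of $V$ such that at most $j$ live factors meet more than
one part. If $(I',J',K')$ is obtained by permuting $I,J,K$ separately on each
part, then $\rho(I,J,K,R)\le b^j\rho(I',J',K',R)$.
\end{lemma}

\begin{lemma}[One Variable]\label{lemLeaf}
For every variable $v$, every $g$, and every $\psi\ge0$ with $\E_\pi\psi=1$,
\[
  \E_\rho\Big[\good\,\psi(K)\big(g(I^{\{v\}})-g(I)\big)^2\Big]
  \le2b^{2w}\,\E\Var(g\mid I_{-v}).
\]
\end{lemma}

\begin{lemma}[One Exchange]\label{lemSwap}
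For each good $R$, let $A=A(R)$ be a node of its carving. For every $F$,
\[
  \E_\rho\Big[\good\big(F(\sigma_A(I,J))-F(I,J)\big)^2\Big]\le4b^w\,\cC(F).
\]
\end{lemma}

\subsection{Main Proof}

\begin{proof}[Proof of Lemma~\ref{lemLocal}]
Permuting the initial replicas at random does not change $\mu_t$, so we may
assume that the population $(I_1,\dots,I_N)$ is exchangeable at all times. Let
$h_u$ be its density with respect to $\pi^{\otimes N}$ at time $u$, and let
$\Ent(h)=\E[h\log h]-\E h\log\E h$. The sequence $\Ent(h_u)$ is nonnegative and
nonincreasing, and starts at most at $N\Lambda$. So there is $u\in[t,t+N^2)$ with
\[
  \Ent(h_u)-\Ent(h_{u+1})\le\Lambda/N .
\]
The number of non-idle steps by time $j$ is $\mathrm{Bin}(j,\frac12)$, whose law
is within $1/\sqrt j$ of $\mathrm{Bin}(j+1,\frac12)$ in total variation. Hence
$\tv{\mu_t-\mu_u}\le N^2/\sqrt t$.

Each move resamples the population given some information $\mathcal F$, which for
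a crossover includes $D$. It sends a density $h$ to the conditional expectation
of $\E[h\mid\mathcal F]$ given the population. So it lowers the entropy by at least
\[
  \Ent(h)-\Ent(\E[h\mid\mathcal F])=\E\Ent(h\mid\mathcal F)
  \ge\E\Var(\sqrt h\mid\mathcal F).
\]
The last step uses $\Ent(h)\ge-2\log\E\sqrt h\ge1-(\E\sqrt h)^2$ when $\E h=1$.
By convexity of the entropy and exchangeability,
\begin{equation}\label{eqDrop}
  \cG_1(\sqrt{h_u})+\cC_{12}(\sqrt{h_u})\le4\Lambda/N .
\end{equation}
Here the forms act on the indicated replicas, and the others are averaged under
$\pi$.

The mutual information between $I_1$ and $(I_2,\dots,I_N)$ at time $u$ is at most
$n\log s\le\Lambda$. By the chain rule and exchangeability, there is
$k\in\{0,\dots,N-2\}$ such that, given $Z=(I_3,\dots,I_{k+2})$, the conditional
mutual information of $I_1$ and $I_2$ is at most $\Lambda/(N-1)\le2\Lambda/N$.
Let $F_Z^2$ be the conditional density of $(I_1,I_2)$, and let $g_Z^2$ be the
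common conditional density of $I_1$ and of $I_2$. Then $\mu_u=\E[g_Z^2\pi]$.
Squared Hellinger distance is at most relative entropy, so
\[
  \E\,\|F_Z-g_Z\otimes g_Z\|_{L^2(\pi\otimes\pi)}^2\le2\Lambda/N .
\]
The square root of a marginal density is the $L^2$ norm of $\sqrt{h_u}$ over the
omitted replicas. By the triangle inequality, omitting replicas on which a form
does not act cannot increase it. Thus \eqref{eqDrop} gives
$\E[\cG(g_Z)+\cC(F_Z)]\le4\Lambda/N$. Finally, \eqref{eqForms} implies
$\cC(g_Z\otimes g_Z)\le2\cC(F_Z)+2\|F_Z-g_Z\otimes g_Z\|^2$. Therefore
$\E\,\mathcal D(g_Z)\le8\Lambda/N+4\Lambda/N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemRigid}]
Fix $0<\alpha\le\frac14$ and put $\theta=\alpha/(3n)$. Write $x\approx_c y$ if
$e^{-c}y\le x\le e^cy$. For $x\ge0$ and $y>0$,
\begin{equation}\label{eqFar}
  x\not\approx_\theta y\quad\Longrightarrow\quad y^2\le4(x-y)^2/\theta^2 .
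\end{equation}
Let $\tilde\rho=g(I)^2g(K)^2\rho$. Under $\tilde\rho$ the three worlds are
independent, $I$ and $K$ have law $g^2\pi$, and $J$ has law $\pi$. In particular
$g(I),g(K)>0$. The bound \eqref{eqGood} also holds for $\tilde\rho$. Call a set
$S$ \emph{faithful} if
\[
  g(I^S)\approx_{(3|S|-2)\theta}g(I)\qquad\text{and}\qquad
  g(K^S)\approx_{(3|S|-2)\theta}g(K).
\]
Suppose that $R$ is good and $V$ is unfaithful. Then the carving has an
unfaithful leaf, or an unfaithful node with two faithful children. We bound the
probabilities of these two cases.

\paragraph{Case 1: a leaf.}
By \eqref{eqFar} and Lemma~\ref{lemLeaf} with $\psi=g^2$,
\[
  \tilde\rho\big(R\text{ good},\ g(I^{\{v\}})\not\approx_\theta g(I)\big)
  \le8\theta^{-2}b^{2w}\,\E\Var(g\mid I_{-v}).
\]
The same holds for $K$. Summing over $v$, this case has probability at most
$16n\theta^{-2}b^{2w}\cG(g)$.

\paragraph{Case 2: an internal node.}
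Fix the number of the node, and let $A$ and $B$ be its children. Let $L$ be the
world equal to $I$ on $A$ and to $K$ elsewhere. Then
\[
  \sigma_A(I^B,K^A)=(I^{A\cup B},L),\qquad \sigma_A(I,K^A)=(I^A,L).
\]
Suppose that $A$ and $B$ are faithful and that
\begin{equation}\label{eqTwo}
  g(I^{A\cup B})\,g(L)\approx_\theta g(I^B)\,g(K^A),\qquad
  g(I^A)\,g(L)\approx_\theta g(I)\,g(K^A).
\end{equation}
All these numbers are then positive. Dividing the two relations gives
\[
  \frac{g(I^{A\cup B})}{g(I)}\approx_{2\theta}
  \frac{g(I^A)}{g(I)}\cdot\frac{g(I^B)}{g(I)},
\]
and so $g(I^{A\cup B})\approx_{(3|A\cup B|-2)\theta}g(I)$. Hence, if $A\cup B$ is
unfaithful, one of four relations fails: those in \eqref{eqTwo}, or the two with
the roles of $I$ and $K$ reversed. By symmetry it suffices to treat \eqref{eqTwo}.

Put $F=g\otimes g$. Each relation has the form
$F(\sigma_A(X,Y))\approx_\theta F(X,Y)$. We complete $(X,Y)$ to a triple
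$(X,Y,W)$, describing each world by its sources on $A$, $B$ and
$V\setminus(A\cup B)$:
\[
\begin{array}{l|ccc}
 & X & Y & W\\ \hline
\text{first relation} & (I,J,I) & (J,K,K) & (K,I,J)\\
\text{second relation} & (I,I,I) & (J,K,K) & (K,J,J)
\end{array}
\]
In both rows, $(X,Y,W)$ is a permutation of $(I,J,K)$ on each of the three parts.
At most $2w$ live factors meet more than one part, since each of them crosses $A$
or $B$. When $A$ and $B$ are faithful,
$g(I)^2g(K)^2\le e^{4\alpha}F(X,Y)^2\le3F(X,Y)^2$. By \eqref{eqFar}, the
$\tilde\rho$-probability that $R$ is good, the children are faithful and the
relation fails is at most
\begin{align*}
  \frac{12}{\theta^2}\,\E_\rho\Big[\good\big(F(\sigma_A(X,Y))-F(X,Y)\big)^2\Big]
  &\le\frac{12b^{2w}}{\theta^2}\,
     \E_\rho\Big[\good\big(F(\sigma_A(I,J))-F(I,J)\big)^2\Big]\\
  &\le\frac{48b^{3w}}{\theta^2}\,\cC(F).
\end{align*}
The first inequality is Lemma~\ref{lemPerm}, applied for each fixed $R$ to the
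bijection $(I,J,K)\mapsto(X,Y,W)$. The second is Lemma~\ref{lemSwap}. With four
relations and $n-1$ nodes, this case has probability at most
$192n\theta^{-2}b^{3w}\cC(F)$.

\paragraph{Combining the cases.}
Whether $V$ is faithful depends only on $I,J,K$. So \eqref{eqGood} gives
\[
  \tilde\rho(V\text{ unfaithful})\le2\cdot192\,n\theta^{-2}b^{3w}\mathcal D(g)
  =3456\,n^3b^{3w}\mathcal D(g)/\alpha^2 .
\]
If $V$ is faithful then $g(J)\approx_\alpha g(I)$, because $I^V=J$. With
$\nu=g^2\pi$, it follows that
\[
  \tv{\nu-\pi}\le\tv{\nu\otimes\pi-\pi\otimes\nu}
  =\E_{\tilde\rho}\left(1-\frac{g(J)^2}{g(I)^2}\right)_+
  \le2\alpha+\frac{3456\,n^3b^{3w}\mathcal D(g)}{\alpha^2}.
\]
For $\alpha=12nb^w\mathcal D(g)^{1/3}$ the right side equals $4\alpha$, which is
the claim. If this $\alpha$ exceeds $\frac14$ the claim is trivial, and if
$\mathcal D(g)=0$ we let $\alpha\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmUpper}]
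Apply Lemma~\ref{lemRigid} to the random distribution of Lemma~\ref{lemLocal}. By
convexity of the total variation distance and Jensen's inequality,
\[
  \tv{\mu_t-\pi}\le N^2/\sqrt t+48nb^w(12\Lambda/N)^{1/3},
\]
and $48\cdot12^{1/3}<110$.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lemPerm}]
By definition,
\begin{equation}\label{eqRho}
  \rho(I,J,K,R)\propto\lambda(I)\lambda(J)\lambda(K)\prod_{\phi\in R}e^{-M_\phi}
  \prod_{\phi\text{ live}}\big(e^{\phi(I)+\phi(J)+\phi(K)}-e^{-M_\phi}\big).
\end{equation}
The largest and smallest values of the term for a live $\phi$ have ratio at most
\[
  \frac{e^{3M_\phi}-e^{-M_\phi}}{1-e^{-M_\phi}}
  =e^{3M_\phi}\,\frac{1-e^{-4M_\phi}}{1-e^{-M_\phi}}\le b .
\]
The permutation preserves $\lambda(I)\lambda(J)\lambda(K)$ and the term of every
factor that lies inside one part. At most $j$ terms remain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemLeaf}]
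Condition on $\mathcal Y=(I_{-v},J_{-v},K,R)$ with $R$ good. At most $w$ live
factors contain $v$, since $\{v\}$ is a node of the carving. By \eqref{eqRho},
the conditional density of $(I_v,J_v)$ with respect to
$\lambda_v\otimes\lambda_v$ lies in $[b^{-w},b^w]$. So does that of $I_v$ with
respect to $\lambda_v$. Hence
\[
  \E\big[(g(I^{\{v\}})-g(I))^2\mid\mathcal Y\big]
  \le2b^w\Var_{\lambda_v}\big(g(I_{-v},\cdot)\big)
  \le2b^{2w}\Var(g(I)\mid\mathcal Y).
\]
By the law of total variance,
$\E[\psi(K)\Var(g(I)\mid\mathcal Y)]\le\E[\psi(K)\Var(g(I)\mid I_{-v},K)]$. The
right side equals $\E\Var(g\mid I_{-v})$, because $I$ and $K$ are independent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemSwap}]
Generate $R$ in two stages. First draw $D$ as in a crossover of $I$ and $J$. Then
put each $\phi\in D$ in $R$ with probability $\exp(-M_\phi-\phi(K))$. Given
$(I,J,K,R)$, the live factors belong to $D$ independently, each with probability
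\[
  \frac{e^{-\phi(I)-\phi(J)}\big(1-e^{-M_\phi-\phi(K)}\big)}
       {1-e^{-M_\phi-\phi(I)-\phi(J)-\phi(K)}}
  \ge e^{-2M}\,\frac{1-e^{-M_\phi}}{1-e^{-4M_\phi}}\ge\frac1b .
\]
Let $\mathcal B$ be the event that $R$ is good and every factor crossing $A$ lies
in $D$. At most $w$ live factors cross $A$, so the left side of the lemma is at
most
\[
  b^w\,\E\Big[\mathbf 1_{\mathcal B}\big(F(\sigma_A(I,J))-F(I,J)\big)^2\Big].
\]
Both $\mathcal B$ and $A$ are determined by $(D,R)$, and $R$ is independent of
$(I,J)$ given $D$. On $\mathcal B$, the set $A$ is a union of components of
$E\setminus D$. So $\sigma_A$ preserves the conditional law of $(I,J)$ given
$(D,R)$, and it preserves $\bar F=\E[F\mid\mathcal O]$. The expectation is
therefore at most $4\E(F-\bar F)^2=4\cC(F)$.
\end{proof}

\section{Proof of Theorem~\ref{thmLower}}

\subsection{Statement of Lemmas}

Let $k=\wid_p(H)$, and put
\[
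  x=e^{-M/8},\qquad \eta=n^2x^k,\qquad \delta=1-\sqrt p,\qquad q=2^{r-1}e^{-M}.
\]
A point mass is at distance at least $\frac12$ from $\pi$, so $\tmix\ge1$. We may
therefore assume $\eta<\frac1{200}$, and in particular $k\ge1$. Since
$\delta\ge(1-p)/2$, the hypothesis on $M$ gives
\begin{equation}\label{eqQ}
  q\le\delta x^4/4 .
\end{equation}
An \emph{$a$-random} set contains each element independently with probability
$a$, and $\Pb_a$ denotes its law. A factor is \emph{broken} in $I$ if its
variables do not all agree, and $\br(I)$ is the set of broken factors.

\begin{definition}[Tangle]
Let $\kappa$ be a symmetric, submodular, integer-valued function on the subsets
of $V$, with $\kappa(\emptyset)=0$. A \emph{tangle} (of order $k$) is a family
$\tau$ of sets with $\kappa<k$ such that: (1) if $\kappa(S)<k$, then $S$ or its
complement $S^c$ is in $\tau$; (2) any three members, not necessarily distinct,
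have a common element; and (3) no member is a singleton. A tangle of
$F\subseteq E$ is a tangle of $\kappa_F$.
\end{definition}

By (1) and (2), a set with $\kappa<k$ that contains the intersection of two
members is itself a member. We use the duality theorem of Robertson and
Seymour~\cite[(3.5)]{rs} in the following form: \emph{if $\carv(F)\ge k$, then
$F$ has a tangle of order $k$.} The next three lemmas are versions of standard
facts, and we include their proofs.

\begin{lemma}[Few Tangles]\label{lemCount}
On a set of $n$ elements, $\kappa$ has at most $\max(1,n-2)$ tangles of order $k$.
\end{lemma}

\begin{lemma}[Sprinkling]\label{lemSprinkle}
Let $\cA$ be a nonempty family of subsets of a finite set, closed under
supersets. Let $d(S)$ be the least number of elements that must be added to $S$
to reach $\cA$. For $0<a\le c<1$ and $\ell\ge0$,
\[
  \Pb_a(\cA)\,\Pb_c(d\ge\ell)\le\left(\frac{a(1-c)}{c(1-a)}\right)^{\ell}.
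\]
\end{lemma}

\begin{lemma}[Domination]\label{lemDom}
Let $I\in\{\pm1\}^V$ have law proportional to $\prod_{\phi\in\br(I)}u_\phi$,
where $0\le u_\phi\le u\le2^{1-r}$. Then $\br(I)$ is stochastically dominated by
a $2^{r-1}u$-random set.
\end{lemma}

In particular, under $\pi$ the set $\br(I)$ is dominated by a $q$-random set. The
main step is the following lemma. Given a tangle $\tau$, call $C\subseteq V$
\emph{large} if $|C|\ge2$ and $C$ meets every member of $\tau$. A superset of a
large set is large.

\begin{lemma}[A Fixed Tangle]\label{lemFixed}
There are $U\subseteq E$ and a tangle $\tau$ of $E\setminus U$ with the following
properties.
\begin{enumerate}
\item[(a)] If $Z\subseteq E$ has $|Z|\le k/2$ and $Q$ is $2q$-random, then
$E\setminus(U\cup Z\cup Q)$ has a large component except with probability at most
$2\eta$.
\item[(b)] For $I\sim\pi$, the probability that $E\setminus(U\cup\br(I))$ has two
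large components on which $I$ has opposite signs is at most $2\eta$.
\end{enumerate}
\end{lemma}

\subsection{Main Proof}

Take $U$ and $\tau$ from Lemma~\ref{lemFixed}. A world $I$ is constant on each
component of $E\setminus(U\cup\br(I))$. If there is a large component, and all
large components have the same sign, let $f(I)$ be that sign. Otherwise let
$f(I)=0$. Lemmas~\ref{lemDom} and~\ref{lemFixed} give $\pi(f=0)\le4\eta$. Since
$f(-I)=-f(I)$, we get $0.49\le\pi(f=1)\le\frac12$. We now show that, in
equilibrium, both moves rarely leave the set $\{f=1\}$.

\paragraph{Gibbs updates.}
Let $I\sim\pi$, and let $I'$ result from an update at $v$. Let $Z$ be the set of
factors containing $v$. Suppose first that $|Z|\le k/2$. Except with probability
$2\eta$, the set $E\setminus(U\cup Z\cup\br(I))$ has a large component $C$. Since
$|C|\ge2$, it does not contain $v$, so $I=I'$ on $C$. Also
$\br(I')\subseteq\br(I)\cup Z$, so $C$ lies inside a large component for both
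worlds. This excludes $f(I)=1$, $f(I')=-1$.

Suppose next that $|Z|>k/2$. If $v$ changes its value, every factor of $Z$ is
broken in $I$ or in $I'$. One of these worlds then breaks at least half of $Z$.
Both have law $\pi$, so by \eqref{eqQ} this has probability at most
$2\cdot2^{|Z|}q^{|Z|/2}\le2x^k\le2\eta$. In both cases, adding the probability
that $f(I')=0$ gives
\[
  \Pb\big(f(I)=1,\ f(I')\ne1\big)\le6\eta .
\]

\paragraph{Crossovers.}
Let $(I,J)\sim\pi\otimes\pi$, and let $(I',J')$ be the result of a crossover. The
set $\br(I)\cup\br(J)$ is dominated by a $2q$-random set. So, except with
probability $2\eta$, the set $E\setminus(U\cup\br(I)\cup\br(J))$ has a large
component $C$. If $f(I)=f(J)=1$, both worlds equal $+1$ on $C$, and hence so do
$I'$ and $J'$. The set $C$ is connected by factors outside $U$ whose variables
all lie in $C$, and none of these is broken in $I'$ or $J'$. Thus neither $f(I')$
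nor $f(J')$ is $-1$. Each is $0$ with probability at most $4\eta$, so
\[
  \Pb\big(f(I)=f(J)=1,\ (f(I'),f(J'))\ne(1,1)\big)\le10\eta .
\]

\paragraph{The bottleneck.}
Let $\mathcal S$ be the set of populations in which every replica has $f=1$.
Start from $\pi^{\otimes N}$ conditioned on $\mathcal S$. At all times the law of
the population is at most $\pi^{\otimes N}/\pi^{\otimes N}(\mathcal S)$. A step
involves at most two replicas, so the probability that a given step leaves
$\mathcal S$ is at most $10\eta/0.49^2\le42\eta$. Therefore
\[
  \tv{\mu_t-\pi}\ge\mu_t(f=1)-\pi(f=1)\ge\tfrac12-42\,t\eta .
\]
By convexity, for each $t$ some deterministic initial population satisfies the
same bound. Hence $\tmix(N)\ge1/(168\eta)$. The argument applies unchanged to
ordinary Gibbs sampling. \qed

\medskip
Only two properties of crossover were used: it preserves $\pi\otimes\pi$, and it
only exchanges values. So no other exchange rule can avoid the lower bound.

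\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lemCount}]
We use induction on $n$. Suppose there are at least two tangles. Among the sets
that belong to one tangle and not to another, choose $S$ with $\kappa(S)$
minimal. Then $|S|,|S^c|\ge2$, and each tangle contains $S$ or $S^c$. A tangle
containing $S$ induces a tangle on the smaller ground set in which $S^c$ is
contracted to one element.

We claim that distinct tangles $\tau,\tau'\ni S$ remain distinct. Let $X\in\tau$
with $X^c\in\tau'$, and let $\tau''$ be a tangle containing $S^c$. Swapping
$\tau$ and $\tau'$ if necessary, assume $X^c\in\tau''$. If
$\kappa(X\cup S)<\kappa(S)$, then $X\cup S\in\tau$ and $X^c\cap S^c\in\tau''$,
which contradicts the choice of $S$. So submodularity gives
$\kappa(X\cap S)\le\kappa(X)<k$. Thus $X\cap S$ is in $\tau$ but not in $\tau'$,
which proves the claim.

By induction, at most $|S|-1$ tangles contain $S$. In the same way, at most
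$|S^c|-1$ contain $S^c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemSprinkle}]
Let $z=c(1-a)/(a(1-c))\ge1$. By Markov's inequality it suffices to show
$\Pb_a(\cA)\,\E_c z^d\le1$. We use Talagrand's induction on the ground
set~\cite{tal}; the case of the empty set is trivial. Let $\cA_0\subseteq\cA_1$
be the sections of $\cA$ in which the last element is absent and present, with
distances $d_0$ and $d_1$. Put $y=\Pb_a(\cA_0)/\Pb_a(\cA_1)\in[0,1]$. We have
$d=d_1$ if the last element is present, and $d=\min(d_0,d_1+1)$ otherwise. By
induction,
\[
  \Pb_a(\cA)\,\E_c z^d\le\big(a+(1-a)y\big)\big(c+(1-c)\min(1/y,z)\big).
\]
The right side is increasing on $[0,1/z]$ and convex on $[1/z,1]$. It equals $1$
at $y=1$, and it equals $(a/c)(c/a)=1$ at $y=1/z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemDom}]
Write the term of $\phi$ as $u_\phi+(1-u_\phi)\mathbf 1[\phi\text{ is not
broken}]$ and expand the product, as in~\cite{es}. This couples $I$ with a set
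$Q\supseteq\br(I)$ whose law is proportional to
\[
  2^{\#\text{components of }E\setminus Q}
  \prod_{\phi\in Q}u_\phi\prod_{\phi\notin Q}(1-u_\phi).
\]
Given the status of all other factors, $\phi\in Q$ with probability
$2^ju_\phi/(2^ju_\phi+1-u_\phi)$ for some $0\le j\le r-1$. This is at most
$2^{r-1}u$. Revealing the factors one at a time gives the domination.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemFixed}]
Let $U$ be $\delta$-random. We show that, with probability at least $\frac13$,
some tangle of $E\setminus U$ satisfies (a). We then show that, with probability
at least $\frac34$, every tangle of $E\setminus U$ satisfies (b). These two
events must intersect.

\paragraph{Property (a).}
Let $U'$ be an independent $\delta$-random set. Then $E\setminus(U\cup U')$ is
distributed as $E_p$, so by duality it has a tangle with probability at least
$\frac12$. Hence, with probability at least $\frac13$ over $U$, the conditional
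probability of this event is at least $\frac14$. Fix such a $U$.

Every tangle $\tau'$ of $E\setminus(U\cup U')$ contains a tangle of
$E\setminus U$, namely $\{S\in\tau':\kappa_{E\setminus U}(S)<k\}$. By
Lemma~\ref{lemCount}, there is one tangle $\tau$ of $E\setminus U$ such that,
with probability at least $1/(4n)$ over $U'$, some tangle $\tau'$ of
$E\setminus(U\cup U')$ contains $\tau$.

Suppose this happens, and delete fewer than $k$ further factors. Every union of
the resulting components has $\kappa_{E\setminus(U\cup U')}<k$. If no component
were in $\tau'$, all their complements would be. Intersecting these one at a time
would put $\emptyset$ in $\tau'$, which is impossible. So some component is in
$\tau'$, and it is large by axioms (2) and (3).

Now let $\cA$ be the family of sets $Q$ for which $E\setminus(U\cup Z\cup Q)$ has
no large component. It contains $E$ and is closed under supersets. We have just
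shown that $\Pb_\delta(d\ge k/2)\ge1/(4n)$. Lemma~\ref{lemSprinkle} and
\eqref{eqQ} give
\[
  \Pb_{2q}(\cA)\le4n(2q/\delta)^{k/2}\le4nx^{2k}\le2\eta .
\]

\paragraph{Property (b).}
Let $I\sim\pi$ be independent of $U$, and condition on the union
$W=U\cup\br(I)$. For $\br(I)\subseteq W$, the probability of $W$ given $I$ is
$\delta^{|W|-|\br(I)|}(1-\delta)^{|E\setminus W|}$. So the conditional law of $I$
is proportional to
\[
  (e^{-M}/\delta)^{|\br(I)|}\,\mathbf 1[\br(I)\subseteq W].
\]
By Lemma~\ref{lemDom}, $\br(I)$ is conditionally dominated by an $a$-random
subset of $W$, where $a=q/\delta\le x^4/4$. Since $U\supseteq W\setminus\br(I)$,
the set $U$ conditionally dominates a $(1-a)$-random subset of $W$.

Fix two components $C,C'$ of $E\setminus W$. Let $\cA$ be the family of sets
$Q\subseteq W$ such that $C$ and $C'$ lie in different components of
$E\setminus Q$, and let $d$ be the distance to $\cA$ within $W$. Say that $C$ and
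$C'$ are \emph{in conflict} if $\br(I)\in\cA$ and $d(U)\ge k$. By
Lemma~\ref{lemSprinkle}, the conditional probability of this is at most
\[
  \min\big\{\Pb_a(\cA),\,\Pb_{1-a}(d\ge k)\big\}
  \le\sqrt{\Pb_a(\cA)\,\Pb_{1-a}(d\ge k)}
  \le\Big(\frac a{1-a}\Big)^k\le x^{4k}.
\]
There are at most $n^2/2$ pairs of components. By Markov's inequality, with
probability at least $\frac34$ over $U$, the conditional probability given $U$
that some pair is in conflict is at most $2n^2x^{4k}\le2\eta$.

It remains to check that, for any tangle $\tau$ of $E\setminus U$, two large
components $C,C'$ of opposite signs are in conflict. The signs give
$\br(I)\in\cA$. If $d(U)<k$, then deleting fewer than $k$ factors of $W$ from
$E\setminus U$ separates $C$ from $C'$. The component $S$ that then contains $C$
has $\kappa_{E\setminus U}(S)<k$. One of $S$ and $S^c$ is in $\tau$, and it
misses $C'$ or $C$. This contradicts largeness.
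\end{proof}

\section{Proofs of Other Results}

We use one elementary fact: a forest of maximum degree $\Delta$ has carving width
at most $\Delta$. To see this, root each tree, and build the subtree at $v$ by
starting from $\{v\}$ and adding the subtrees of its children one at a time. This
also gives the bound $4\lceil\log n\rceil$ for the thick tree.

\begin{proof}[Proof of Statement~\ref{stmtTree}]
We use the recursive majority cut of~\cite{bkmp}. Let the tree have depth $d$,
and let $\mathcal S$ be the set of worlds in which the recursive majority of the
leaves is $+1$. Then $\pi(\mathcal S)=\frac12$. Suppose that changing one leaf
changes this majority. At each of its $d$ ancestors, the other two subtrees have
opposite majorities, so they contain leaves of opposite signs. The $d$ paths
joining these pairs of leaves are edge-disjoint. So at least $d$ edges of the
tree are broken.

Under $\pi$, the edges of the tree are broken independently, each with
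probability at most $n^{-4}$. So at least $d$ are broken with probability at most
$n^{-3d}$. The bottleneck bound~\cite[Theorem~7.3]{lpw} gives
$\tmix\ge n^{3d}/8$.
\end{proof}

\begin{proof}[Proof of Statement~\ref{stmtHW}]
Hierarchy width $h$ means that the graph can be reduced to isolated variables by
recursively removing one factor or splitting into components, with at most $h$
removals on each of the $n$ branches. Refine the splits into binary ones to
obtain a carving. Each node is crossed only by factors removed above it, and
these lie on one branch. This gives $\carv(E)\le h$.

If $X$ counts the factors of one branch that are kept in $E_p$, then
$\E2^X\le e^{ph}$. By Markov's inequality and a union bound, with probability at
least $\frac12$ every branch has $X\le(ph+\log 2n)/\log2$.
\end{proof}

\begin{proof}[Proof of Statement~\ref{stmtSub}]
Each path survives entirely with probability at most $\frac1{100}$. The original
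graph has at most $n(3e)^j$ subtrees with $j$ vertices, and each survives with
probability at most $100^{1-j}$. So, with probability at least $\frac12$, every
component of $E_p$ contains $O(\log n)$ original vertices. Such a component
becomes a forest of maximum degree $3$ after $O(\log n)$ edges are removed.
Restoring an edge raises the carving width by at most one, and the carving width
of a disjoint union is the maximum over its components.
\end{proof}

\begin{proof}[Proof of Statement~\ref{stmtPlain}]
We use the experiment $\rho$ of Appendix~\ref{appUpper}. For good $R$, list the
leaves of its carving in depth-first order, always visiting the larger child
first. The set $S_v$ of variables before $v$ is a union of at most $\log_2n$
nodes, since each move to a second child at least halves the size of the node. So
at most $w\log_2n$ live factors cross $S_v$. For any $g$, by \eqref{eqGood} and
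the Cauchy--Schwarz inequality,
\[
  \Var_\pi(g)\le\E_\rho\big[\good(g(J)-g(I))^2\big]
  \le n\sum_v\E_\rho\Big[\good\big(g(I^{S_v\cup\{v\}})-g(I^{S_v})\big)^2\Big].
\]
In the term for $v$, exchange $I$ and $J$ on $S_v$ using Lemma~\ref{lemPerm}, and
then apply Lemma~\ref{lemLeaf} with $\psi=1$. This gives
\[
  \Var_\pi(g)\le2n^2\,b^{\,w(2+\log_2n)}\,\cG(g).
\]
The Gibbs kernel is an average of projections, so it has no negative eigenvalues.
Its relaxation time is therefore at most $2n^2b^{\,w(2+\log_2n)}$. The mixing
time is at most $\log(4/\min_I\pi(I))$ times the relaxation
time~\cite[Theorem~12.3]{lpw}, which proves the statement.
\end{proof}

\end{document}
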